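\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Gs}{\Gamma_{\mathrm{sym}}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\IG}{\mathit{IG}}

\begin{document}

\title{Integrality Gaps of Labor Markets over Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study labor markets in which firms compete for influential members of a social network. Meir and Tennenholtz proved that an equilibrium exists when there are two firms, the firms are identical, and at most two workers can reach any node. They asked how large the integrality gap of network games can be in general. This gap measures the distance of a market from equilibrium.

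For two identical firms over an arbitrary network, we show that the worst-case gap is exactly $8/7$. For $k$ identical firms, when at most $t\ge2$ workers can reach any node and $t/k\to0$, it is $1+(1+o(1))\frac{t-1}{4k}$. For firms with different synergy graphs (the case $t=2$), it is exactly $6/5$ with two firms. If the number of such firms is unrestricted but each worker is of value to at most two of them, it is exactly $4/(3+\sigma^2)\approx1.218$, where $\sigma=2\cos(2\pi/9)-1$.

Finally, we construct games with two different firms and $t=3$ whose gap exceeds $1.2035$. Thus the $6/5$ example of Feige and Vondr\'ak is not the worst case for two submodular bidders.
\end{abstract}

\section{Introduction}

In a \emph{labor market}, firms offer salaries to indivisible workers, and each worker accepts her best offer. In the model of Kelso and Crawford~\cite{KC}, what a firm produces may depend in a combinatorial way on the set that it hires. The market is in equilibrium when no firm prefers another set of workers at the going salaries.

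As an example, think of advertisers who hire influential users of a social network. A user is worth less to a firm if her audience overlaps with the audiences of its other workers. Call the network \emph{$t$-sparse} if no node lies in more than $t$ of the potential audiences. Meir and Tennenholtz~\cite{MT} proved that an equilibrium exists under three conditions: there are two firms, they have the same value function, and the network is $2$-sparse. They also showed that none of the conditions can be dropped.

One would like to know how much stability survives without these conditions. A standard measure is the \emph{integrality gap}, the ratio between the best fractional and the best integral assignment of workers. A gap of $1+\epsilon$ means that even in the most stable outcome, the amounts that firms can gain by deviating add up to an $\epsilon$ fraction of the welfare. Meir and Tennenholtz asked for the maximal gap of network games, and whether these games admit better bounds than general submodular ones.

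Our goal is to find the cost of dropping each condition. Dropping sparsity raises the worst-case gap from $1$ to exactly $8/7$. Dropping symmetry raises it to exactly $6/5$. Replacing two firms by $k$ raises it to $1+(1+o(1))/(4k)$ as $k\to\infty$. We also obtain results when two conditions are dropped together.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the games and relates their integrality gap to stability.

Section~\ref{sec:sym} treats identical firms. With two firms, the worst-case gap is $8/7$ already for $3$-sparse networks, and denser networks are no worse. With $k$ firms and $t$-sparse networks, we determine the leading term of the gap's excess over $1$ when $t\geq 2$ and $t/k\to0$.

Section~\ref{sec:asym} treats firms with different networks. For $2$-sparse networks we find the exact gap with two firms, and with many firms when at most two of them value any one worker. We then show that two firms with $3$-sparse networks can have a gap above $6/5$. The latter is the largest gap for two submodular bidders that we know of in the literature~\cite{FV}.

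Section~\ref{sec:disc} compares the results with earlier work (see Table~\ref{tab}) and lists the cases that remain open. The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

A \emph{competition game} $G$ has a finite set $N$ of workers and $k\ge2$ firms, with non-decreasing value functions $v_i:2^N\to\mathbb R_+$ satisfying $v_i(\emptyset)=0$. It is \emph{symmetric} if all the $v_i$ equal one function $v$. The welfare of a partition $P=(P_1,\dots,P_k)$ of $N$ is $\SW(P)=\sum_i v_i(P_i)$, and its maximum is $\OPT(G)$. Leaving workers idle never increases welfare. We write $z_+=\max\{z,0\}$.

\subsection{Value functions}

In the independent cascade model~\cite{KKT}, each arc of a directed network is live independently with a given probability. The \emph{influence} of $S\subseteq N$ is the expected number of nodes reachable from $S$ along live arcs. For nonempty $e\subseteq N$, let $w_e$ be the expected number of nodes that are reached by every worker in $e$ and by no other worker. Then influence is the coverage function
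\begin{equation}\label{eq:cov}
v(S)=\sum_{e:\;e\cap S\neq\emptyset}w_e .
\end{equation}
We call the sets with $w_e>0$ \emph{edges}, and say that $S$ \emph{covers} $e$ if it meets $e$. In a $t$-sparse network, every edge has at most $t$ workers.

Conversely, take any nonnegative weights on sets of size at most $t$. For each $e$, create $\lfloor Cw_e\rfloor$ nodes with sure arcs from the workers of $e$. This network is $t$-sparse, and its influence divided by $C$ tends to \eqref{eq:cov} as $C\to\infty$. For worst-case ratios we may therefore identify $t$-sparse networks with functions \eqref{eq:cov} whose edges have size at most $t$. For $t=2$ these are the \emph{synergy graphs} of~\cite{MT}. We often specify the weights by describing a random edge, so that $v(S)$ is the probability that $S$ covers it.

\subsection{LP formulation and stability}

A \emph{fractional assignment} consists of random sets $S_1,\dots,S_k\subseteq N$ with $\sum_i\Pr[j\in S_i]\le1$ for every worker $j$. The maximum of $\sum_i\E v_i(S_i)$ is the value $\LP(G)$ of the configuration LP. The integrality gap is $\IG(G)=\LP(G)/\OPT(G)$. Let $\Gamma(k,t)$ be its supremum over games with $k$ firms, each with its own $t$-sparse network. Let $\Gs(k,t)$ be the supremum over symmetric such games. We write $t=\infty$ for unrestricted networks.

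\begin{observation}\label{ob:normal}
We may assume that $\sum_i\Pr[j\in S_i]=1$ for all $j$, since adding a worker to a set does no harm. In a symmetric game, taking the set of a uniformly random firm then gives a random set $S$ with $\Pr[j\in S]=1/k$ for all $j$ and $\LP(G)=k\,\E v(S)$.
\end{observation}

Given a partition $P$ and salaries $\mathbf x\ge0$, the \emph{regret} of firm $i$ is
\[
\max_S\big(v_i(S)-x(S)\big)-\big(v_i(P_i)-x(P_i)\big),\qquad\text{where } x(S)=\sum_{j\in S}x_j .
\]
Outcomes without regret are Walrasian equilibria, which correspond to the pure subgame perfect equilibria of~\cite{MT}. The following is the usual duality argument~\cite{BM}.

\begin{observation}\label{ob:regret}
The total regret equals $x(N)+\sum_i\max_S(v_i(S)-x(S))-\SW(P)$. By LP duality, its minimum over $\mathbf x$ is $\LP(G)-\SW(P)$. Hence the smallest possible ratio of total regret to welfare is $\IG(G)-1$.
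\end{observation}

In this notation, the existence theorem for networks in~\cite{MT} says that $\Gs(2,2)=1$.

\section{Symmetric games}\label{sec:sym}

In a symmetric game, an edge $e$ contributes $w_e$ to the welfare once for each firm that covers it. With $S$ as in Observation~\ref{ob:normal}, it contributes $w_eL_e$ to the LP, where
\[
L_e=k\Pr[S\cap e\ne\emptyset].
\]
To bound the gap from above, we choose a random partition and compare the two contributions edge by edge.

\subsection{The case of two firms}

\begin{theorem}\label{th:87}
For every $3\le t\le\infty$, we have $\Gs(2,t)=8/7$.
\end{theorem}

\begin{proof}
With probability $1/2$ use the partition $(S,N\setminus S)$. Otherwise assign the workers independently and uniformly. An edge of size one is covered exactly once, and has $L_e=1$.

Let $e$ have size $m\ge2$, and put $a=\Pr[e\subseteq S]$ and $b=\Pr[e\cap S=\emptyset]$. Then $L_e=2(1-b)$. From $m/2=\E|S\cap e|\ge am+(1-a-b)$ we get
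\[
a\le\frac12-\frac1{2(m-1)}+b .
\]
Since $2^m\ge4(m-1)$, the probability that one firm receives all of $e$ is
\[
\frac{a+b}2+2^{-m}\le\frac14-\frac1{4(m-1)}+b+2^{-m}\le\frac14+b .
\]
The expected number of firms covering $e$ is therefore at least $\frac74-b\ge\frac78L_e$. This proves the upper bound. The lower bound is Example~\ref{ex:lines}.
\end{proof}

\begin{example}\label{ex:lines}
The workers are the $n=2^d-1$ nonzero vectors of $\mathbb F_2^d$. The random edge is uniform among the $n(n-1)/6$ triples with sum zero. For a uniform $y\in\mathbb F_2^d$, the set $\{a\in N:\langle y,a\rangle=0\}$ contains each worker with probability $1/2$ and covers every edge. Thus $\LP=2$.

Every pair of workers lies in exactly one edge. A partition separates at most $n^2/4$ pairs, and an edge covered by both firms contains two of them. Hence $\OPT\le1+\frac{3n}{4(n-1)}$, which tends to $7/4$. \hfill$\diamond$
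\end{example}

By Observation~\ref{ob:regret}, two identical firms over any network have an outcome whose total regret is at most one seventh of its welfare. No smaller fraction can be guaranteed.

\subsection{More than two firms}

With $k$ firms, a uniformly random assignment covers an edge of size $m$ at least $m-\binom m2/k$ times in expectation, whereas $L_e\le m$. It thus loses at most a fraction $\frac{t-1}{2k}$ of the LP value. When $t/k$ is small, the true worst-case loss is asymptotically half of this.

\begin{theorem}\label{th:many}
Let $t\ge2$ and $k\ge5t$. Then
\[
\frac{t-1}{4k}\Big(1-17k^{-1/4}-\frac{6t}k\Big)\;\le\;1-\frac1{\Gs(k,t)}\;\le\;\frac{t-1}{4k}\Big(1+\frac{5t}k\Big).
\]
In particular, $\Gs(k,t)=1+(1+o(1))\frac{t-1}{4k}$ as $t/k\to0$.
\end{theorem}

We describe the two constructions here. The full proof is in Appendix~\ref{app:sym}.

\paragraph{The stick-breaking rule}
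Suppose that we draw independent copies of $S$, and each worker joins the first copy that contains her. The resulting groups have total expected value at least $\LP(G)$. However, there are too many groups, and merging them into $k$ firms creates overlaps. The following rule orders and merges the groups so that the firms are roughly balanced.

Each firm independently breaks a unit stick into \emph{pieces} of lengths
\[
V_a=U_a\prod_{b<a}(1-U_b),\qquad a=1,2,\dots,
\]
where the $U_a$ are independent and uniform in $[0,1]$. Every piece carries an independent copy of $S$. A worker is \emph{won} by the longest piece whose set contains her, and she joins the firm that owns it. This is well defined almost surely. The saving of one half comes from the identity $\E\sum_{a\neq b}V_aV_b=1/2$.

\paragraph{A matching example}
In the following game, no partition does asymptotically better.

\begin{example}\label{ex:cube}
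Let $p=1/k$ and $N=\{0,1\}^d$. The random edge $\{X^1,\dots,X^t\}$ is generated independently in each coordinate. For each $r\le t$, with probability $p$ only $X^r$ has a $1$ in this coordinate. With the remaining probability $1-tp$, all $t$ vectors have a $0$. \hfill$\diamond$
\end{example}

Each set $\{x:x_s=1\}$ has value $tp$, which gives a fractional assignment of value close to $t$. To bound the value of partitions, we show that the degree-one Fourier weights of disjoint sets of measure $O(p)$ add up to at most $1/2+o(1)$ (Lemma~\ref{lem:level}).

\section{Asymmetric games}\label{sec:asym}

In this section each firm has its own edges. We draw the sets $S_1,\dots,S_k$ of an optimal fractional assignment independently.

\subsection{Two firms over synergy graphs}

Consider workers $j$ who are shared by two firms $i,l$, meaning that $\Pr[j\in S_i]+\Pr[j\in S_l]=1$. We use two ways of dividing such workers.
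\begin{itemize}
\item When \emph{firm $i$ decides}, it takes those in $S_i$ and leaves the others to $l$.
\item In the \emph{diagonal split}, a fair coin chooses one of the two firms. That firm takes those in the symmetric difference $S_i\triangle S_l$, and the other firm takes the rest.
\end{itemize}

\begin{lemma}\label{lem:pair}
Let $0\le\beta\le1/3$. Use the diagonal split with probability $\beta$, and let each of $i,l$ decide with probability $(1-\beta)/2$. If $e$ consists of one or two workers shared by $i$ and $l$, then firm $i$ covers $e$ with probability at least $\frac{3+\beta}4\Pr[S_i\cap e\ne\emptyset]$.
\end{lemma}

\begin{proof}
Write $e=\{j,j'\}$, where possibly $j=j'$. Any random set $R$ covers $e$ with probability
\[
\tfrac12\big(\Pr[j\in R]+\Pr[j'\in R]+\Pr[R\text{ separates }j,j']\big).
\]
Let $m=\frac12(\Pr[j\in S_i]+\Pr[j'\in S_i])$. Let $s$ and $s'$ be the probabilities that $S_i$ and $S_l$, respectively, separate $j,j'$. Then $S_i$ covers $e$ with probability $y=m+s/2$, and $s\le y\le1$. Firm $i$ covers $e$ with probability
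\[
\frac{1-\beta}2\Big(m+\frac s2\Big)+\frac{1-\beta}2\Big(m+\frac{s'}2\Big)+\frac\beta2\big(1+s+s'-2ss'\big).
\]
The coefficient of $s'$ is at least $(1-3\beta)/4\ge0$. Setting $s'=0$ leaves
\[
(1-\beta)y-\frac{1-3\beta}4s+\frac\beta2\;\ge\;\Big(1-\beta-\frac{1-3\beta}4+\frac\beta2\Big)y=\frac{3+\beta}4\,y.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:65}
For two firms over synergy graphs, $\Gamma(2,2)=6/5$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:pair} with $\beta=1/3$.

For the lower bound, we write the four-item example of Feige and Vondr\'ak~\cite{FV} in terms of synergy graphs. Place four workers in a $2\times2$ array. Firm~1 has the two columns as edges of weight $2$, and firm~2 has the two rows as edges of weight $2$. Both have the two diagonals as edges of weight $1$. A random row for firm~1 and a random column for firm~2 give $\LP=12$. Every split into two pairs has welfare $10$, and the other splits have welfare $9$ or $6$.
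\end{proof}

\subsection{More than two firms}

Call a game over synergy graphs \emph{bilateral} if every worker appears in the edges of at most two firms. Each worker is still contested by only two firms. Yet the gap rises, because a firm may face different rivals at the two ends of an edge.

\begin{theorem}\label{th:bil}
Let $\sigma=2\cos(2\pi/9)-1\approx0.532$ be the positive root of $\sigma^3+3\sigma^2=1$. The supremum of $\IG(G)$ over bilateral games with any number of firms is
\[
\frac4{3+\sigma^2}=1.2183\ldots
\]
\end{theorem}

The proof is in Appendix~\ref{app:asym}. For the upper bound, each firm draws a uniform rank in $[0,1]$. Two firms use the diagonal split if both ranks are at most $\sigma$. Otherwise the firm of higher rank decides. Diagonal splits help a firm that has the same rival at both ends of an edge, and they occur with probability $\sigma^2$. If the rivals differ, the firm benefits from deciding at both ends, which occurs with probability $(1-\sigma^3)/3$. Our choice of $\sigma$ makes these probabilities equal. The next example shows that the trade-off cannot be avoided.

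\begin{example}\label{ex:bil}
For each pair of firms $i\neq l$ and signs $a,b\in\{\pm1\}$ there is a worker $[i,a;l,b]$, also written $[l,b;i,a]$. The random edge of firm $i$ is
\[
\big\{[i,+1;l,b],\ [i,-1;l',b']\big\}.
\]
Here $(l,b)$ is uniform subject to $l\ne i$. With probability $\frac2{2+\sigma}$, the pair $(l',b')$ is an independent copy of $(l,b)$. With probability $\frac\sigma{2+\sigma}$, it equals $(l,b)$. \hfill$\diamond$
\end{example}

\subsection{Denser networks}

The sparsity assumption in Theorem~\ref{th:65} cannot be relaxed.

\begin{theorem}\label{th:magic}
For two firms over $3$-sparse networks, $\Gamma(2,3)\ge\dfrac{40}{31+\sqrt5}>1.2035$.
\end{theorem}

\begin{proof}
Let $N=\mathbb F_2^d\times\mathbb F_2^d$, and fix a nonzero $g\in\mathbb F_2^d$. For independent uniform $a,a',b,b'$, the random edge of firm~1 is
\[
\begin{array}{ll}
\{(a,b),\,(a+g,b')\}&\text{with probability }3/5,\\[2pt]
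\{(a,b),\,(a',b),\,(a+a',b)\}&\text{with probability }2/5.
\end{array}
\]
For firm~2, exchange the roles of the two coordinates.

\medskip\noindent\textbf{Fractional value.}
Choose $y$ uniformly subject to $\langle y,g\rangle=1$, and let $S_1=\{(a,b):a\ne0,\ \langle y,a\rangle=0\}$. This set contains each worker with probability at most $1/2$. It covers every edge of firm~1 in which no first coordinate is zero. Defining $S_2$ symmetrically gives $\LP\ge2-6\cdot2^{-d}$.

\medskip\noindent\textbf{Integral value.}
Describe a partition by $f:N\to\{\pm1\}$, where $+1$ stands for firm~1. Put
\[
c=\E f,\qquad A=\E_a\big(\E_bf(a,b)\big)^2,\qquad B=\E_b\big(\E_af(a,b)\big)^2 .
\]
Call a triple of firm $i$ \emph{bad} if firm $i$ receives an even number of its three workers, counted with multiplicity. Let $r_i$ be the probability that a random triple of firm $i$ is bad.

Firm~1 misses an edge when the product of $(1-f)/2$ over its workers is $1$. Expand this product. By Cauchy--Schwarz, firm~1 covers its pair with probability at most $\frac34+\frac c2+\frac A4$. Since $a,a',a+a'$ are pairwise independent, it covers its triple with probability $\frac78+\frac{3c}8-\frac{3B}8+\frac{1-2r_1}8$. For firm~2, replace $(c,A,B,r_1)$ by $(-c,B,A,r_2)$. With the weights $3/5$ and $2/5$, the terms in $c$, $A$ and $B$ cancel. Writing $r=(r_1+r_2)/2$, we obtain
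\begin{equation}\label{eq:magic}
\SW\le\frac{17}{10}-\frac r5 .
\end{equation}

It remains to bound $r$ from below. Take independent uniform zero-sum triples $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$. The nine entries $(a_u,b_{u'})$ are partitioned into three triples of firm~1, and also into three triples of firm~2. If none of the six were bad, each firm would receive an odd number of the nine entries. This is impossible.

Given $(a_1,a_2,a_3)$, the three triples of firm~1 are bad pairwise independently, each with the same probability $q$. So some triple is bad with probability at most $q+2q(1-q)=3q-2q^2$. The same holds for firm~2. By concavity,
\[
1\le(3r_1-2r_1^2)+(3r_2-2r_2^2)\le6r-4r^2 .
\]
Hence $r\ge(3-\sqrt5)/4$, and \eqref{eq:magic} gives $\SW\le(31+\sqrt5)/20$. Now let $d\to\infty$.
\end{proof}

\section{Discussion}\label{sec:disc}

We measured how far a network labor market can be from equilibrium outside the conditions of~\cite{MT}. Table~\ref{tab} summarizes the results. For two firms, both symmetric network games and games over synergy graphs have a strictly smaller worst-case gap than general submodular games. For synergy graphs, this separation needs Theorem~\ref{th:magic} as well as Theorem~\ref{th:65}.

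\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l||c|c|}
\hline
Firms&Networks&Earlier bounds&This paper\\
\hline\hline
$2$, symm.&$t=2$&$1$&\\
$2$, symm.&$3\le t\le\infty$&$(1,\frac{17}{13}]$&$\frac87$ (T.~\ref{th:87})\\
$k$, symm.&$2\le t=o(k)$&$\le1+(1+o(1))\frac{t-1}{2k}$&$1+(1+o(1))\frac{t-1}{4k}$ (T.~\ref{th:many})\\
\hline
$2$, asym.&$t=2$&$[\frac65,\frac{17}{13}]$&$\frac65$ (T.~\ref{th:65})\\
any, asym.&$t=2$, bilateral&$[\frac65,\frac43]$&$1.2183\ldots$ (T.~\ref{th:bil})\\
$2$, asym.&$t=3$&$[\frac65,\frac{17}{13}]$&$>1.2035$ (T.~\ref{th:magic})\\
\hline
\end{tabular}
\caption{Worst-case integrality gaps. The earlier bounds follow from~\cite{MT}, from~\cite{FV}, or from assigning the workers independently.}\label{tab}
\end{table}

\paragraph{Related work and implications}
Meir and Tennenholtz~\cite{MT} noted that an example of Dobzinski and Schapira~\cite{DS}, with gap $8/7$, can be realized by two firms with \emph{different} synergy graphs. Their symmetrization of it preserves the absence of equilibrium, but shrinks the gap.

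The closest work is by Feige and Vondr\'ak~\cite{FV}. For two submodular bidders they proved an upper bound of $17/13$ and gave the $6/5$ example used in Theorem~\ref{th:65}. They also showed that $6/5$ is tight for half-integral LP solutions, and the diagonal split comes from that argument. Lemma~\ref{lem:pair} shows that over synergy graphs it works for every LP solution. For many bidders with unrestricted submodular valuations, they gave a gap of about $1/0.782$, and Wu and Liu~\cite{WL} recently proved an upper bound of $1/0.64443$. Synergy graphs define quadratic submodular valuations, whose allocation problem was studied algorithmically by Shioura and Suzuki~\cite{SS}.

Several of our tools are borrowed. Mixing an LP-based assignment with a uniform one follows the MAX SAT algorithm of Goemans and Williamson~\cite{GW}. The count in Example~\ref{ex:lines} is the standard one for two-colorings of a Steiner triple system. Giving each worker to the first sampled set that contains her is the idea behind the rounding of Kleinberg and Tardos~\cite{KT}. The Fourier analysis of random disjoint sets is familiar from work on intersecting families~\cite{Fr}. The inequalities used for Example~\ref{ex:bil} are Landau's conditions on tournament scores~\cite{La}. The parity obstruction in Theorem~\ref{th:magic} is the Mermin--Peres magic square~\cite{Me}.

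\paragraph{Possible extensions}
We have not determined $\Gs(k,t)$ exactly for fixed $k\ge3$, nor $\Gamma(2,t)$ for $t\ge3$. For arbitrarily many firms over synergy graphs that need not be bilateral, the worst-case gap lies between $4/(3+\sigma^2)$ and $4/3$. It would be interesting to know whether the lower value is the truth. Meir and Tennenholtz also asked for the maximal gap of weighted games, which we did not address.

\appendix
\section{Proofs}\label{app}

\subsection{Symmetric games}\label{app:sym}

Throughout this subsection, $t\ge2$, $k\ge5t$ and $p=1/k\le1/10$.

\paragraph{Analysis of the stick-breaking rule}
The lengths in one stick have the Poisson--Dirichlet distribution with parameter $1$. We use its two-point formula~\cite{Wa}: for measurable $g\ge0$,
\begin{equation}\label{eq:wat}
\E\sum_{a\ne b}g(V_a,V_b)=\iint_{x,y>0,\ x+y<1}g(x,y)\,\frac{dx\,dy}{xy}.
\end{equation}

\begin{lemma}\label{lem:stick}
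If $\phi:[0,1]\to[0,1]$ is non-decreasing and vanishes on $[0,\delta]$ for some $\delta>0$, then
\[
\E\prod_a\big(1-\phi(V_a)\big)\le\exp\Big(-\int_0^1\phi(z)\,\frac{dz}z\Big).
\]
\end{lemma}

\begin{proof}
Let $F(x)=\E\prod_a(1-\phi(xV_a))$ and $H(x)=\exp(-\int_0^x\phi(z)\,dz/z)$. Both equal $1$ on $[0,\delta]$. Conditioning on the first piece gives
\[
xF(x)=\int_0^x(1-\phi(z))F(x-z)\,dz .
\]
Since $(xH)'=(1-\phi)H$ almost everywhere,
\[
xH(x)=\int_0^x(1-\phi(z))H(z)\,dz\ge\int_0^x(1-\phi(z))H(x-z)\,dz .
\]
For the inequality, pair $z$ with $x-z$ and note that $1-\phi$ and $H$ are both non-increasing. Hence $D=(F-H)_+$ satisfies $D(x)\le\delta^{-1}\int_0^xD$. By Gr\"onwall's inequality, $D=0$.
\end{proof}

Say that two workers \emph{collide} if they are won by different pieces of the same firm.

\begin{lemma}\label{lem:collide}
For $j\ne j'$, let $\lambda_{jj'}=k\Pr[j,j'\in S]\in[0,1]$. Then $j$ and $j'$ collide with probability at most $\frac1k\big(\frac12+\frac3k+3\lambda_{jj'}\big)$.
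\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{jj'}$. Fix a firm and its lengths, and designate one of its pieces for $j$ and another for $j'$. Let $x$ be the larger of their lengths and $y$ the smaller. The two pieces contain their designated workers with probability $p^2$. They win them only if no longer piece intervenes.

A piece of length $z$ owned by another firm intervenes with probability $\phi(z)$. This equals $0$ for $z\le y$, equals $p$ for $y<z\le x$, and equals $(2-\lambda)p$ for $z>x$. By Lemma~\ref{lem:stick} and independence, the probability that none of the other $k-1$ firms intervenes is at most $(yx^{1-\lambda})^{p(k-1)}=(yx^{1-\lambda})^{1-p}$.

Let $\Delta=\{(x,y):0<y<x,\ x+y<1\}$. Summing over firms and applying \eqref{eq:wat}, the collision probability is at most
\[
\frac2k\iint_\Delta(xy)^{-p}x^{-\lambda(1-p)}\,dx\,dy\;\le\;\frac2k\iint_\Delta(xy)^{-p}\,dx\,dy+\frac{2\lambda}k\iint_\Delta y^{-p}x^{-1}\,dx\,dy .
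\]
Here we used $u^\lambda\le1+\lambda u$ for $u\geq 0$. Finally,
\begin{align*}
2\iint_\Delta(xy)^{-p}&\le\frac12+\iint_{[0,1]^2}\big((xy)^{-p}-1\big)=\frac1{(1-p)^2}-\frac12\le\frac12+3p,\\
2\iint_\Delta y^{-p}x^{-1}&\le2\int_0^1\frac{x^{-p}}{1-p}\,dx=\frac2{(1-p)^2}\le3.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:many}]
Fix an edge $e$ of size $m\le t$. Write $L=L_e\le m$ and $\eta=\frac{t-1}{4k}$.

Condition on all lengths, and list all pieces from the longest down. Their sets are independent copies of $S$. The $s$-th set meets $e$ with probability $pL$. In that case, a chosen worker of the intersection lies in no earlier set with probability $(1-p)^{s-1}$. Summing over $s$, the expected number of pieces that win a worker of $e$ is at least $L$.

The number of firms covering $e$ is at least the number of these pieces, minus the number of colliding pairs in $e$. Moreover,
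\[
\sum_{\{j,j'\}\subseteq e}\lambda_{jj'}=k\,\E\binom{|S\cap e|}2\le\frac t2\,k\,\E\big(|S\cap e|-1\big)_+=\frac t2(m-L).
\]
By Lemma~\ref{lem:collide}, the expected number of firms covering $e$ is at least
\[
L-m\eta\Big(1+\frac6k\Big)-\frac{3t}{2k}(m-L).
\]
Under a uniform assignment it is at least $m-\binom m2/k\ge L+(m-L)-2m\eta$.

Use the uniform assignment with probability $2t/k$, and the stick-breaking rule otherwise. Put $\eta'=\eta(1+5t/k)$. As $6\le3t$, the expectation is at least
\[
L+\frac t{2k}(m-L)-m\eta'\ge(1-\eta')L,
\]
where we used $\eta'\le2\eta\le\frac t{2k}$. Multiplying by $w_e$ and summing gives $\OPT\ge(1-\eta')\LP$.
\end{proof}

\paragraph{Analysis of Example~\ref{ex:cube}}
Each $X^r$ has independent coordinates of mean $p$. Measures, expectations and norms on $\{0,1\}^d$ refer to this distribution. The products $\prod_{s\in I}(x_s-p)$, for $I\subseteq\{1,\dots,d\}$, form an orthogonal basis. The \emph{linear part} of $f$ is its component with $|I|=1$. It equals $\sum_sq_s(x_s-p)$, where $q_s=\E[f\mid x_s=1]-\E[f\mid x_s=0]$.

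\begin{lemma}\label{lem:level}
Partition $\{0,1\}^d$ into classes of measure at most $5p$. Let $f_c$ be the indicator of class $c$, and let $\ell_c$ be its linear part. Then
\[
z:=\sum_c\E\big[f_c|\ell_c|\big]\le\frac12+7p^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\mu_c=\E f_c$ and $\ell_c=\sum_s\xi_s$, where $\xi_s=q_{cs}(x_s-p)$ and $|q_{cs}|\le1$. By orthogonality,
\[
W_c:=\E\ell_c^2=\E[f_c\ell_c]=p(1-p)\sum_sq_{cs}^2\le\mu_c .
\]
In particular, $\sum_cW_c\le z$.

We first replace $|\ell_c|$ by its largest term $m_c=\max_s|\xi_s|$. Summing over ordered pairs, we have
\[
\ell_c^2-m_c^2=\sum_{s\ne s'}\xi_s\xi_{s'}+\Big(\sum_s\xi_s^2-m_c^2\Big).
\]
The $\xi_s$ are independent with mean zero, so the first term has second moment at most $2W_c^2$. The square of the second term is pointwise at most $\sum_{s\ne s'}\xi_s^2\xi_{s'}^2$, because $\xi_s^4\le\xi_s^2m_c^2$. Its second moment is thus at most $W_c^2$. It follows that $\|\ell_c^2-m_c^2\|_2\le4\mu_c$. Since $(|\ell_c|-m_c)_+^2\le|\ell_c^2-m_c^2|$, H\"older's inequality gives
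\begin{equation}\label{eq:holder}
\E\big[f_c(|\ell_c|-m_c)_+\big]\le\mu_c^{3/4}\cdot2\mu_c^{1/2}\le3p^{1/4}\mu_c .
\end{equation}

Next, let $Q_s=\max_c|q_{cs}|$, and order the coordinates so that $Q_1\ge Q_2\ge\cdots$. Let $M(x)=Q_s$ for the first $s$ with $x_s=1$, and let $M(0)=0$. Then $m_c\le M+p$ for every $c$. As $\sum_cf_c=1$, inequality \eqref{eq:holder} gives $z\le\E M+p+3p^{1/4}$. By the AM--GM inequality,
\[
\E M=\sum_sp(1-p)^{s-1}Q_s\le\frac12\sum_sp(1-p)^{2s-3}+\frac12\sum_sp(1-p)Q_s^2\le\frac1{2(2-p)(1-p)}+\frac z2 .
\]
Therefore $z\le\frac1{(2-p)(1-p)}+2p+6p^{1/4}\le\frac12+3p+6p^{1/4}\le\frac12+7p^{1/4}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:many}]
We take Example~\ref{ex:cube} with $k,t$ fixed and $d\to\infty$.

\medskip\noindent\textbf{Fractional value.}
Fix $\epsilon>0$. Let $D_s$ consist of the vectors with $x_s=1$ that have at most $(1+\epsilon)pd$ ones. With probability $1/(1+\epsilon)$, a firm takes $D_s$ for a uniform $s$. Otherwise it takes nothing. Each firm takes each worker with probability at most $p$, so this is feasible. By the law of large numbers, $v(D_s)\to tp$. As $\epsilon$ is arbitrary, $\liminf_d\LP\ge t$.

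\medskip\noindent\textbf{Refining a partition.}
Assume that $d$ is so large that every point has measure at most $p$. Take any partition among the firms, with measures $\pi_1,\dots,\pi_k$. Split each part of measure above $5p$ into classes with measures in $[2p,5p]$. To do so, remove sets with measure in $[2p,3p]$ until at most $5p$ remains. Keep the other parts as classes.

By subadditivity, the welfare is at most the total value of the classes. Their measures satisfy $\mu_c\le5p$ and
\begin{equation}\label{eq:squares}
\sum_c\mu_c^2\ge\sum_i\pi_i\min\{\pi_i,2p\}\ge\sum_i(2p\pi_i-p^2)=p .
\end{equation}

\noindent\textbf{The value of one class.}
Fix a class $C$ with indicator $f$, measure $\mu$ and linear part $\ell$. Let $Y=\sum_rf(X^r)$ and $Y'=Y-f(X^1)$. By symmetry,
\begin{equation}\label{eq:loss}
t\mu-v(C)=\E(Y-1)_+\ge\frac12\E\big[Y\mathbf 1_{Y\ge2}\big]=\frac t2\,\E\big[f(X^1)\mathbf 1_{Y'\ge1}\big].
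\end{equation}

Put $\rho=1/(k-1)$. A direct calculation gives $\E[X^2_s-p\mid X^1]=-\rho(X^1_s-p)$. Hence $\nu(X^1):=\E[f(X^2)\mid X^1]$ is obtained from $f$ by multiplying its degree-$h$ component by $(-\rho)^h$. That is,
\[
\nu=\mu-\rho\ell+R,\qquad\|R\|_2\le\rho^2\sqrt\mu .
\]
By Cauchy--Schwarz, $\E[f|R|]\le\rho^2\mu$. Therefore
\begin{equation}\label{eq:nu}
\E\big[f\min\{\nu,\mu\}\big]\ge\mu^2-\rho\,\E\big[f|\ell|\big]-\rho^2\mu .
\end{equation}

Now condition on $X^1$. The other vectors vanish on its support. On the remaining coordinates they follow the rule of Example~\ref{ex:cube}, with $1/(k-1)$ in place of $p$. The same expansion applies there, with multiplier $-1/(k-2)$. Discarding the odd degrees, which contribute non-positively, we get for distinct $r,r'\ge2$
\[
\E\big[f(X^r)f(X^{r'})\mid X^1\big]\le\nu^2+(k-2)^{-2}\nu .
\]
The second moment inequality then gives
\[
\Pr[Y'\ge1\mid X^1]\ge\frac{(t-1)\nu}{1+(t-2)\big(\nu+(k-2)^{-2}\big)}\ge\frac{(t-1)\min\{\nu,\mu\}}{1+6t/k}.
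\]
The last step holds because the middle expression increases with $\nu$, and $\mu+(k-2)^{-2}\le6/k$.

\medskip\noindent\textbf{Summing over classes.}
Substitute this into \eqref{eq:loss}, and apply \eqref{eq:nu}, \eqref{eq:squares} and Lemma~\ref{lem:level}. We obtain
\[
t-\SW\ge\binom t2\,\frac{p-\rho\big(\frac12+7p^{1/4}\big)-\rho^2}{1+6t/k}.
\]
For $p\le1/10$, the numerator is at least $\frac p2(1-17p^{1/4})$. Since $\frac{1-x}{1+y}\ge1-x-y$ for $x,y\ge0$,
\[
\OPT\le t\Big(1-\frac{t-1}{4k}\Big(1-17k^{-1/4}-\frac{6t}k\Big)\Big).
\]
Together with $\liminf_d\LP\ge t$, this completes the proof.
\end{proof}

\subsection{Asymmetric games}\label{app:asym}

The equation defining $\sigma$ can be written as $\int_\sigma^1\tau^2\,d\tau=\sigma^2$. Note also that $\sigma^2<1/3$ and $1-\sigma-\sigma^2>0$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:bil}]
Give each worker a pair of firms that includes all firms that value her. Remove her from the random sets of the other firms. As in Observation~\ref{ob:normal}, we may then assume that she is shared by her pair.

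Each firm draws an independent uniform rank in $[0,1]$. A pair of firms divides its workers by the diagonal split if both ranks are at most $\sigma$, using its own independent coin. Otherwise its higher-ranked firm decides. A firm uses the same set $S_i$ against all rivals.

Let $e$ be an edge of firm $i$, and let $u=\Pr[S_i\cap e=\emptyset]$. We show that $i$ covers $e$ with probability at least $\frac{3+\sigma^2}4(1-u)$. If all workers of $e$ have the same pair, this is Lemma~\ref{lem:pair} with $\beta=\sigma^2$.

Otherwise $e=\{j,j'\}$, and $i$ shares these workers with different firms $l,l'$. Put
\[
a=\Pr[j\notin S_i]=\Pr[j\in S_l],\qquad b=\Pr[j'\notin S_i]=\Pr[j'\in S_{l'}].
\]
Then $a+b\le1+u$. Condition on the rank $\tau$ of firm $i$.

\medskip\noindent\textbf{Case 1: $\tau>\sigma$.}
With probability $\tau^2$, firm $i$ decides on both workers, and then it misses $e$ with probability $u$. Otherwise two different firms decide, and it misses $e$ with probability $ab$.

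\medskip\noindent\textbf{Case 2: $\tau\le\sigma$.}
Whatever $S_i$ is, firm $i$ loses $j$ with probability $(1-\sigma)a+\sigma/2$. Independently, it loses $j'$ with probability $(1-\sigma)b+\sigma/2$.

\medskip
Integrate over $\tau$, and apply the AM--GM inequality to both products. Firm $i$ misses $e$ with probability at most
\[
h(u)=\sigma^2u+(1-\sigma-\sigma^2)\frac{(1+u)^2}4+\sigma\,\frac{(1+(1-\sigma)u)^2}4 .
\]
This function is convex, with $h(0)=(1-\sigma^2)/4$ and $h(1)\le1$. Hence $1-h(u)\ge(1-u)(1-h(0))=\frac{3+\sigma^2}4(1-u)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:bil}]
Example~\ref{ex:bil} is bilateral. Let firm $i$ choose a uniform sign $a$ and take all workers $[i,a;l,b]$. This is a feasible fractional assignment that covers every edge, so $\LP=k$.

In an optimal partition, we may assume that $[i,a;l,b]$ joins $i$ or $l$. Let $f_{il}(a,b)$ be $+1$ in the first case and $-1$ in the second. Since $f_{li}(b,a)=-f_{il}(a,b)$, we can write
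\[
f_{il}(a,b)=c_{il}+\alpha_{il}a-\alpha_{li}b+\gamma_{il}ab,\qquad\text{with }c_{li}=-c_{il}.
\]
A $\pm1$-valued function of two signs has either one nonzero coefficient, equal to $\pm1$, or four coefficients equal to $\pm\frac12$. In both cases,
\begin{equation}\label{eq:coef}
|\alpha_{il}|+|\alpha_{li}|\le1,\qquad\gamma_{il}^2-c_{il}^2\le1-|\alpha_{il}|-|\alpha_{li}| .
\end{equation}
Let $\bar c_i$, $\bar\alpha_i$ and $D_i$ be the averages of $c_{il}$, $\alpha_{il}$ and $|\alpha_{il}|$ over $l\ne i$.

Firm $i$ covers its random edge with probability
\[
\frac34+\frac{\bar c_i}2-\frac14\,\E\big[f_{il}(1,b)f_{il'}(-1,b')\big].
\]
The terms $\bar c_i$ sum to zero over the firms. When $(l',b')$ is independent of $(l,b)$, the expectation is $\bar c_i^2-\bar\alpha_i^2\ge-D_i^2$. When $(l',b')=(l,b)$, it is the average over $l$ of $c_{il}^2-\gamma_{il}^2+\alpha_{li}^2-\alpha_{il}^2$. By \eqref{eq:coef}, these averages sum over $i$ to at least $2\sum_iD_i-k$. Consequently,
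\[
\frac{\SW}k\le\frac34+\frac1{4(2+\sigma)}\Big(\sigma+\frac2k\sum_i\psi(D_i)\Big),\qquad\text{where }\psi(D)=(D^2-\sigma D)_+ .
\]

By the first inequality in \eqref{eq:coef}, the sum of $(k-1)D_i$ over any $r$ firms is at most the number of pairs that meet these firms, which is $\sum_{j=1}^r(k-j)$. Thus $(D_i)_{i\le k}$ is weakly majorized by $\big(\frac{k-j}{k-1}\big)_{j\le k}$. Weak majorization orders the sums of any convex non-decreasing function~\cite{MO}, and $\psi$ is such a function on $[0,\infty)$. Hence, as $k\to\infty$,
\[
\frac1k\sum_i\psi(D_i)\le\frac1k\sum_{j=1}^k\psi\Big(\frac{k-j}{k-1}\Big)\longrightarrow\int_\sigma^1(\tau^2-\sigma\tau)\,d\tau=\sigma^2-\frac{\sigma-\sigma^3}2 .
\]
It follows that
\[
\limsup_{k\to\infty}\frac{\OPT}k\le\frac34+\frac{2\sigma^2+\sigma^3}{4(2+\sigma)}=\frac{3+\sigma^2}4.\qedhere
\]
\end{proof}

\end{document}
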